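# Information Gain with Many Labels: Nearly Tight Bounds on Efficient Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to merge the values of a categorical feature into $k$ groups so as to retain the most mutual information with a label. This is the information-gain split of a decision tree, the hard information bottleneck, and the design of a channel quantizer. With two labels the problem can be solved exactly. With many labels, it has not been known whether a constant fraction of the optimum can be found efficiently, even for $k=2$. We show that it cannot under the randomized Exponential Time Hypothesis, and we determine the best ratio up to a power of $\log\log N$, where $N$ is the number of examples. We give a polynomial-time algorithm with ratio $O(\log N+k\log\log N/\log k)$. We prove that the ratio $(\log N+k/\log k)/(\log\log N)^{C}$ is out of reach for all $2\le k\le N^{1/(\log\log N)^C}$, where $C$ is a constant. The lower bound rests on an improved logarithmic Sobolev inequality for polynomials that obey the constraints of an unsatisfiable formula.

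## 1 Introduction

**Table 1:** Polynomial-time approximation ratios for the retained information.

| Setting | Upper bound | Lower bound (randomized ETH) |
|---|---|---|
| Two labels, any $k$ | $1$ [Kurkoski and Yagi, 2014] | none |
| Many labels, fixed $k\ge2$ | $O(\log N)$ (Theorem 1) | $\frac{\log N}{(\log\log N)^C}$ (Theorem 2) |
| Many labels, $k\le N^{1/(\log\log N)^C}$ | $O\big(\log N+\frac{k\log\log N}{\log k}\big)$ (Theorem 1) | $\frac{\log N+k/\log k}{(\log\log N)^C}$ (Theorem 2) |

A learner often has to replace a feature $X$ that takes many values by one that takes only $k$. A standard criterion is the mutual information between the new feature and the label $Y$. For $k=2$, this is the information gain of a binary split in a decision tree. For larger $k$, it is the objective of the hard information bottleneck [Slonim and Tishby, 1999], of word clustering [Dhillon et al., 2003] and of vocabulary compression [Bateni et al., 2019].

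The case of two labels is well understood. The best binary split is found by sorting [Breiman et al., 1984], and Kurkoski and Yagi [2014] handle every $k$ by dynamic programming. Bateni et al. [2019] obtain a $1-1/e$ fraction of the optimum in quasi-linear time. With more labels, optimal groups are separated by hyperplanes [Burshtein et al., 1992], but the resulting search is exponential in the number of labels.

Approximation algorithms for many labels have addressed two other objectives: the conditional entropy of the label, and the information that is lost. The three objectives have the same optimizers, but approximation ratios do not carry over to the retained information. For example, if $I(X;Y)\le H(Y)/2$, then a single group is a 2-approximation for the conditional entropy, and it retains nothing. This leaves a basic question open: *can an efficient algorithm retain a constant fraction of the information kept by the best $k$ groups?* To our knowledge, the answer was unknown even for $k=2$.

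We answer this question with the following results, which are collected in Table 1.

- We give a routine that uses $O(\log N)$ groups and retains a constant fraction of the information of the best binary split (Proposition 1). Boosting it gives the ratio $O(\log N+k\log\log N/\log k)$ with at most $k$ groups, for any number of labels (Theorem 1).
- We prove that this ratio is optimal up to a power of $\log\log N$, unless the randomized Exponential Time Hypothesis fails (Theorem 2). In particular, no constant ratio is possible for a single binary split. The same lower bound holds for the Gini gain (Remark 1).
- As the main tool, we prove that the Gaussian logarithmic Sobolev inequality improves on the polynomial solutions of a system of differential equations derived from an unsatisfiable formula (Proposition 2).

**Related Work.** For the conditional entropy, Laber et al. [2018] give a constant ratio when $k=2$, and Cicalese et al. [2019] give the ratio $O(\log^2 k)$. Cicalese and Laber [2018] prove that this objective is APX-hard when $k$ is part of the input. For the lost information, Chaudhuri and McGregor [2008] give a logarithmic ratio when the values of $X$ are equally likely.

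Bhatt et al. [2021] study the retained information multiplicatively, as we do, but they compare it with $I(X;Y)$. For two labels, they show that logarithmically many groups are sufficient, and sometimes necessary, to keep a constant fraction. The cause is information spread over many scales. Our reduction turns this effect into a computational obstacle.

Aaronson et al. [2009] and Harrow and Montanaro [2013] encode satisfiability in tensor powers, and Barak et al. [2012] deduce that hypercontractive norms are hard to approximate. Our space of polynomials is an encoding of the same kind, and our choice of parameters follows Manurangsi [2017]. A gap in a norm is not enough for our purpose, because we also need a witness that correlates with the indicator of one small set. We therefore analyze the encoding directly, using a rotation argument in the style of Carlen [1991] and the semigroup argument of Gross [1975]. Eldan et al. [2020] prove general stability results for the logarithmic Sobolev inequality.

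## 2 Problem Formulation

The input is a list of $N\ge16$ examples from $\mathcal X\times\mathcal Y$ and an integer $2\le k\le N$. Every element of $\mathcal X$ and $\mathcal Y$ occurs in the list. Let $(X,Y)$ be a uniformly random example, and write $w_x=\mathbb P(X=x)$ and $\pi_y=\mathbb P(Y=y)$. The value of a nonempty set $S\subseteq\mathcal X$ is
$$V(S)=w(S)\,\mathrm{KL}(P_{Y|X\in S}\,\|\,P_Y),\qquad w(S)=\sum_{x\in S}w_x .$$
For a partition $\mathcal C$ of $\mathcal X$, the mutual information between $Y$ and the group of $X$ is
$$I(\mathcal C)=\sum_{S\in\mathcal C}V(S).$$
Let $\mathrm{OPT}_k$ be the maximum of $I(\mathcal C)$ over partitions with at most $k$ groups. With $V^*=\max_SV(S)$, we have $\mathrm{OPT}_k\le kV^*$.

An algorithm has *ratio* $\rho$ if it returns at most $k$ groups and satisfies $I(\mathcal C)\ge \mathrm{OPT}_k/\rho$ with probability at least $2/3$. The *randomized Exponential Time Hypothesis* (ETH) states that no bounded-error algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$ [Impagliazzo et al., 2001].

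Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Preliminaries

The algorithm replaces the mutual information by an explicit function that lies below it. This function is built from
$$h(u)=(1+u)\log(1+u)-u,\qquad u\ge-1 .$$

**Lemma 1.** *The function $h$ is convex, it is increasing on $[0,\infty)$, and $v\mapsto h(\sqrt v)$ is concave. For $u,v\ge0$ and $\lambda\in[0,1]$,*
$$\lambda^2h(u)\le h(\lambda u)\le\lambda h(u),\qquad h(u+v)\le2h(u)+2h(v),\qquad h(-\lambda)\le3h(\lambda).$$

For each label $y$, define $a_y\in\mathbb R^{\mathcal X}$ by $a_{y,x}=\mathbb P(X=x\mid Y=y)-w_x$.

**Definition 1.** *(Surrogate gain)* For $s>0$ and $z\in\mathbb R^{\mathcal X}$, let
$$B_s(z)=s\sum_y\pi_y\,h\big(|\langle a_y,z\rangle|/s\big).$$

The surrogate is convex in $z$. It is dominated by the mutual information, and it is accurate on indicator vectors.

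**Lemma 2.** *If $\|z\|_\infty\le1$ and $\sum_xw_xz_x^2\le s$, then the partition $\mathcal C$ into level sets of $z$ satisfies $I(\mathcal C)\ge B_s(z)$. Moreover, $V(S)\le3B_{w(S)}(\mathbf 1_S)$ for every nonempty $S$.*

The first part is a dual form of the inequality of Bennett [1962]. Both lemmas are proved in Section A.1.

## 4 The Approximation Algorithm

We first find a weak partition with logarithmically many groups. We then prune it or boost it, depending on $k$.

### 4.1 The Split Routine

Let $\mathcal M_s$ be the set of positive semidefinite matrices $\Gamma$, indexed by $\mathcal X$, with $\Gamma_{xx}\le1$ for all $x$ and $\sum_xw_x\Gamma_{xx}\le s$. Define
$$F_s(\Gamma)=s\sum_y\pi_y\,h\Big(\sqrt{a_y^\top\Gamma a_y}\big/s\Big),\qquad F^*=\max_{s\in\{1/N,2/N,\dots,1\}}\ \max_{\Gamma\in\mathcal M_s}F_s(\Gamma).$$
We have $F_s(zz^\top)=B_s(z)$, and $F_s$ is concave by Lemma 1. Put $J=\lceil\log_4N\rceil$ and $r=2J+3$.

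> **Algorithm 1: Split**
>
> 1. If $X$ and $Y$ are independent, return $\{\mathcal X\}$.
> 2. Find $s\in\{1/N,\dots,1\}$ and $\Gamma\in\mathcal M_s$ with $F_s(\Gamma)\ge F^*/2$.
> 3. Draw $g\sim\mathcal N(0,\Gamma)$. Set $z_x=g_x/4$ if $|g_x|\le4\sqrt{\Gamma_{xx}}$, and $z_x=0$ otherwise.
> 4. Let $b_x$ be the smallest element of $\{1,\frac12,\dots,2^{-J}\}$ with $b_x\ge|z_x|$. Set $\hat z_x=\mathrm{sign}(z_x)b_x$ with probability $|z_x|/b_x$, and $\hat z_x=0$ otherwise.
> 5. Return the level sets of $\hat z$.

**Proposition 1.** *Split runs in polynomial time and returns a partition $\mathcal C$ with at most $r$ groups and $\mathbb E\,I(\mathcal C)\ge V^*/2400$.*

The proof, in Section A.2, adapts the classical truncation proof of Grothendieck's inequality (see [Alon and Naor, 2006]).

### 4.2 Boosting the Split Routine

For large $k$, we grow a tree and treat Split as a weak learner, following the view of Kearns and Mansour [1999].

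> **Algorithm 2: SplitBoost**
>
> - If $k<r$, run Split. Keep the $k-1$ groups of largest value and merge the others.
> - If $k\ge r$, start from $\{\mathcal X\}$. For $\lfloor\log k/\log r\rfloor$ rounds, refine every group by running Split on the examples in that group.

**Theorem 1.** *The best of polynomially many independent runs of SplitBoost has ratio*
$$O\Big(\log N+\frac{k\log\log N}{\log k}\Big).$$

The proof is in Section A.3.

## 5 Hardness of Approximation

The next theorem shows that both terms of this ratio are needed.

**Theorem 2.** *Assume the randomized ETH. There is a constant $C$ with the following property. Let $k=k(N)$ be computable in time polynomial in $N$, with $2\le k\le N^{1/(\log\log N)^C}$ for all large $N$. Then no randomized polynomial-time algorithm has ratio*
$$\frac{\log N+k/\log k}{(\log\log N)^C}$$
*for all large $N$.*

The reduction passes from a formula to a space of polynomials, then to weighted vectors, and finally to labeled examples. Throughout, the formula is assumed to be sufficiently large.

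### 5.1 From Formulas to Polynomials

We begin with a form of the PCP theorem, derived in Section B.1.

**Lemma 3.** *There are constants $\kappa\in(0,1]$ and $c_0\ge1$ and a polynomial-time map with the following properties. It takes a 3-CNF formula with $m$ clauses to a list of pairs $u_e,v_e\in\mathbb Q^n$, where $m\le n\le m(\log m)^{c_0}$ and $\sum_e(u_eu_e^\top+v_ev_e^\top)\preceq \mathrm{Id}$.*

1. *If the formula is satisfiable, some unit vector $\beta^*$ has $\langle u_e,\beta^*\rangle\langle v_e,\beta^*\rangle=0$ for all $e$.*
2. *If it is unsatisfiable, then $\sum_e|\langle u_e,\beta\rangle\langle v_e,\beta\rangle|\ge\kappa\|\beta\|^2$ for all $\beta\in\mathbb R^n$.*

Set
$$t=\Big\lceil\frac n{(\log n)^{c_0+2}}\Big\rceil,\qquad\alpha=\frac{\kappa^2t}{80n}.$$
Thus $1/\alpha$ is polylogarithmic in $n$. Let $\gamma$ be the standard Gaussian measure, and take norms of functions with respect to $\gamma$.

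**Definition 2.** *(Solution space)* Let $W$ be the space of real polynomials $f$ on $\mathbb R^n$ with $\partial_{u_e}\partial_{v_e}f=0$ for all $e$. Let $W_t$ consist of its members of degree at most $t$.

If the formula is satisfiable, $W_t$ contains $g(\langle\beta^*,\cdot\rangle)$ for every univariate polynomial $g$ of degree at most $t$. One of these functions correlates with a very small set, as we prove in Section B.2.

**Lemma 4.** *There are a univariate polynomial $g$ of degree at most $t$ with $\|g\|_2=1$, and a set $A\subset\mathbb R$ of measure $\delta=\gamma(A)$, such that*
$$\mathbb E_\gamma[g\mathbf 1_A]\ge c\alpha\sqrt\delta,\qquad e^{-3t}\le\delta\le e^{-(2-\alpha/8)t}.$$

We next show that an unsatisfiable formula allows no such function. For a probability measure $\mu$ with density $p$ relative to $\gamma$, put
$$\sigma=\tfrac12\nabla\log p,\qquad\mathcal E(\mu)=\mathbb E_\mu\|\sigma\|^2.$$
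The logarithmic Sobolev inequality [Gross, 1975] states that, when $\sqrt p$ is locally Lipschitz,
$$\mathrm{KL}(\mu\|\gamma)\le2\mathcal E(\mu).\tag{1}$$

**Proposition 2.** *Suppose that the formula is unsatisfiable. Let $f\in W$ be nonzero, let $q\in[2,4]$, and let $\mu$ have density proportional to $|f|^q$ relative to $\gamma$. Then*
$$\mathrm{KL}(\mu\|\gamma)\le2(1-\alpha)\mathcal E(\mu)+\alpha t/2 .$$

The idea is that near equality in (1) forces $\sigma$ to be almost constant, given a noisy observation of the Gaussian variable. The differential equations then force this constant to almost solve the quadratic system of Lemma 3, which is impossible. The full proof is in Section B.3. In Section B.4 we derive the following consequence.

**Corollary 1.** *Suppose that the formula is unsatisfiable, and let $H=e^{(2-\alpha/4)t}$. Every $f\in W_t$ with $\|f\|_2=1$ satisfies*
$$\mathbb E_\gamma\big[f^2\mathbf 1\{f^2>H\}\big]\le e^{-\alpha^2t/8}.$$

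### 5.2 From Polynomials to Partitions

For vectors $Z_x$ with weights $\omega_x>0$, and a partition $\mathcal C$ of their index set, define
$$G(\mathcal C)=\sum_{S\in\mathcal C}\frac{\|\sum_{x\in S}\omega_xZ_x\|^2}{\omega(S)} .$$
Let $\Phi(\xi)$ list the values at $\xi\in\mathbb R^n$ of an orthonormal basis of $W_t$. We use the scales
$$\mathcal J=\big\{j\in\mathbb Z:\ e^{(2-\alpha/5)t}\le4^j\le e^{(2-\alpha/6)t}\big\},\qquad L=|\mathcal J|=\Theta(\alpha t).$$

> **Algorithm 3: The vector instance**
>
> 1. A random vector *of scale $j$* has $k-1$ blocks. Block $b$ is $\sum_{i=1}^{4^j}\varepsilon_{bi}\Phi(\xi_{bi})$, with independent uniform signs $\varepsilon_{bi}$ and independent points $\xi_{bi}\sim\gamma$. Pad it with zeros up to the nearest dimension $D$ that is a power of two.
> 2. For each $j\in\mathcal J$, draw $M=\lceil D^2e^{10t}\rceil$ independent vectors of scale $j$.
> 3. Output each drawn vector and its negative, both with weight $4^{-j}/(2M)$.

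All scales contribute the same expected second moment. For an unsatisfiable formula, projections at scale $j$ have size about $2^j$, so a group can profit from only a few scales. For a satisfiable formula, a rare summand produces a large projection whose size does not depend on $j$. One group can then profit from all scales at once.

**Proposition 3.** *Let $2\le k\le e^{\alpha^2t/30}$. The following hold with probability $1-o(1)$.*

1. *If the formula is satisfiable, there are $k-1$ disjoint sets, each of which contributes at least $c\alpha^2L$ to $G$.*
2. *If it is unsatisfiable, every partition into at most $k$ groups has $G(\mathcal C)\le C\min\{k,L\}\log(kL)$.*

The proof is in Section B.5. In Section B.6 we encode the vectors as label distributions so that $I(\mathcal C)$ is proportional to $G(\mathcal C)$ within a factor of 2. This gives Theorem 2.

**Remark 1.** On these instances, the Gini gain $\sum_Sw(S)\|P_{Y|X\in S}-P_Y\|_2^2$ is exactly proportional to $G(\mathcal C)$. Hence Theorem 2 also holds for the Gini criterion of Breiman et al. [1984].

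## 6 Conclusion

Under the randomized ETH, the best polynomial-time ratio for maximizing information gain with $k$ groups is $\log N+k/\log k$, up to a power of $\log\log N$. This holds from binary splits up to almost polynomial $k$. Constant-factor guarantees for two labels therefore cannot be extended to arbitrarily many labels. Our results leave open the exact power of $\log\log N$, the range of polynomially large $k$, and whether $\mathrm P\ne\mathrm{NP}$ suffices for the lower bound.

## A Proof of Theorem 1

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have $h(0)=0$ and $h'(u)=\log(1+u)$, which gives convexity and monotonicity. The derivative of $h(\sqrt v)$ is $\log(1+\sqrt v)/(2\sqrt v)$, which decreases from $1/2$. Convexity of $h$ gives $h(\lambda u)\le\lambda h(u)$, and concavity of $h(\sqrt v)$ gives $h(\lambda u)\ge\lambda^2h(u)$. Hence
$$h(u+v)\le4h\big(\tfrac{u+v}2\big)\le2h(u)+2h(v).$$
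Finally, $\log(1-\lambda)\le-\lambda$ gives $h(-\lambda)\le\lambda^2$, while $h(\lambda)\ge\lambda^2h(1)\ge\lambda^2/3$. ∎

*Proof of Lemma 2.* Let $Z=z_X$. By the variational formula for KL and the bound $\log u\le u-1$, every real $\lambda$ satisfies
$$\mathrm{KL}(P_{Z|Y=y}\|P_Z)\ge\lambda\,\mathbb E[Z\mid Y=y]-\log\mathbb Ee^{\lambda Z}\ge\lambda\langle a_y,z\rangle-\mathbb E\big[e^{\lambda Z}-1-\lambda Z\big].$$
Since $|Z|\le1$, the power series shows that the last expectation is at most $s(e^{|\lambda|}-1-|\lambda|)$. The supremum over $\lambda$ of the resulting lower bounds is $s\,h(|\langle a_y,z\rangle|/s)$. Averaging over $y$ proves the first claim.

By Bayes' rule, $\mathbb P(Y=y\mid X\in S)/\pi_y=1+\langle a_y,\mathbf 1_S\rangle/w(S)$. Therefore
$$V(S)=w(S)\sum_y\pi_y\,h\big(\langle a_y,\mathbf 1_S\rangle/w(S)\big).$$
The second claim follows from the last inequality of Lemma 1. ∎

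### A.2 Proof of Proposition 1

If $X$ and $Y$ are independent, then $V^*=0$. Otherwise some $|a_{y,x}|$ is at least $N^{-2}$, so $F^*\ge N^{-5}/3$. Each $F_s$ is concave, with a Lipschitz constant polynomial in $N$. The ellipsoid method therefore performs Step 2 in polynomial time. The vector $\hat z$ takes at most $r$ values.

Since $\mathbf 1_S\mathbf 1_S^\top\in\mathcal M_{w(S)}$, Lemma 2 gives $F^*\ge V^*/3$. Also, $\mathbb E|\langle a_y,g\rangle|=\sqrt{2/\pi}\,(a_y^\top\Gamma a_y)^{1/2}$. Jensen's inequality and Lemma 1 give
$$\mathbb EB_s(g)\ge\tfrac2\pi F_s(\Gamma)\ge F^*/\pi .$$

Write $g=4z+g'$ and $\Gamma'=\mathbb E[g'g'^\top]$. A standard normal $\xi$ has $\mathbb E[\xi^2\mathbf 1\{|\xi|>4\}]<1/400$. Hence $400\Gamma'\in\mathcal M_s$. By the concavity of $F_s$ and Lemma 1,
$$\mathbb EB_s(g')\le F_s(\Gamma')\le\tfrac1{20}F_s(400\Gamma')\le F^*/20 .$$
Lemma 1 also gives $B_s(g)\le32B_s(z)+2B_s(g')$. It follows that $\mathbb EB_s(z)\ge F^*/160$.

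Step 4 is unbiased and $B_s$ is convex, so $\mathbb EB_s(\hat z)\ge F^*/160$. Moreover, $\|\hat z\|_\infty\le1$ and $\hat z_x^2\le4\Gamma_{xx}+1/N$. Thus $\sum_xw_x\hat z_x^2\le5s$. Lemmas 2 and 1 give $I(\mathcal C)\ge B_{5s}(\hat z)\ge B_s(\hat z)/5$. Hence $\mathbb EI(\mathcal C)\ge F^*/800\ge V^*/2400$. This argument applies to lists of any length. ∎

### A.3 Completing the Proof

If $k<r$, the retained groups carry at least a $(k-1)/r$ fraction of the value returned by Split. The expected information is therefore at least $(k-1)V^*/(2400r)\ge\mathrm{OPT}_k/(4800r)$.

Let $k\ge r$ and $T=\lfloor\log k/\log r\rfloor$. The output has at most $r^T\le k$ groups. Let $K$ be the group of $X$ at the start of a round, and let $K^*$ be its group in an optimal partition. By the chain rule,
$$I(K^*;Y\mid K)\ge\mathrm{OPT}_k-I(K;Y).$$
On the examples of a group $S$, the quantity $V^*$ is at least $I(K^*;Y\mid K=S)/k$. By Proposition 1 and the chain rule, the expected increase in this round is at least $(\mathrm{OPT}_k-I(K;Y))/(2400k)$. After $T\le k$ rounds,
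$$\mathbb EI(\mathcal C)\ge\Big(1-\big(1-\tfrac1{2400k}\big)^T\Big)\mathrm{OPT}_k\ge\frac T{4800k}\,\mathrm{OPT}_k .$$

In both cases $\mathbb EI(\mathcal C)\ge\mathrm{OPT}_k/\rho$, with $\rho=O(\log N+k\log\log N/\log k)$. Since $I(\mathcal C)\le\mathrm{OPT}_k$, one run reaches $\mathrm{OPT}_k/(2\rho)$ with probability at least $1/(2\rho)$. Hence $O(\rho)$ runs suffice. ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 3

We use the PCP theorem of Dinur [2007], with the degree reduction of Papadimitriou and Yannakakis [1991]. It gives a polynomial-time map from a 3-CNF formula with $m$ clauses to one with $m'\le m(\log m)^{O(1)}$ clauses, in which every variable occurs $O(1)$ times. Satisfiable formulas stay satisfiable. Otherwise, every assignment violates at least $\epsilon_0m'$ clauses, for a constant $\epsilon_0>0$. By taking disjoint copies, we may assume that $m'\ge m$.

By an *expander* we mean a bounded-degree graph in which every set $S$ of at most half the vertices has at least $|S|$ outgoing edges. Such graphs can be constructed in polynomial time for every size.

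We first pass to not-all-equal (NAE) constraints. For the $i$th clause $\ell_1\vee\ell_2\vee\ell_3$, introduce variables $z_i,o_i$ and the constraints
$$\mathrm{NAE}(\ell_1,\ell_2,z_i),\qquad\mathrm{NAE}(\neg z_i,\ell_3,o_i).$$
When $o_i$ is false, some $z_i$ satisfies both constraints if and only if the clause holds. For every edge $ii'$ of an expander on the clauses, add $\mathrm{NAE}(o_i,o_i,\neg o_{i'})$, which says that $o_i=o_{i'}$. There are $n\in[2m',5m']$ variables, each occurs $O(1)$ times, and satisfiability is preserved.

Suppose that the formula is unsatisfiable, and consider any assignment. Flipping all variables changes no constraint, so we may assume that the number $b$ of true variables $o_i$ is at most $m'/2$. Then at least $b$ edge constraints and at least $\epsilon_0m'-b$ clause constraints fail. In total, at least $\epsilon_0n/5$ constraints fail.

Now identify each literal with the linear form $\pm\beta_a$. For each constraint $\mathrm{NAE}(\ell_1,\ell_2,\ell_3)$, take the product $(\ell_1+\ell_2)(\ell_1+\ell_3)$. On $\{\pm1\}^n$ it equals 0 if the constraint holds and 4 otherwise. For each edge $ab$ of an expander on the $n$ variables, take the product $(\beta_a-\beta_b)(\beta_a+\beta_b)$. A satisfying assignment, divided by $\sqrt n$, makes all products vanish.

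In the unsatisfiable case, fix $\beta$ and let $Q$ be the sum of the absolute values of the products. Put $\lambda^2=\|\beta\|^2/n$ and $\Delta=\sum_a|\beta_a^2-\lambda^2|$. Applying expansion to the level sets of $a\mapsto\beta_a^2$ gives
$$Q\ge\sum_a\big|\beta_a^2-\mathrm{median}(\beta^2)\big|\ge\Delta/2 .$$
Next compare $\beta$ with $\lambda\,\mathrm{sign}(\beta)$, where $\mathrm{sign}(0)=1$. Since $|\beta_a\beta_b|$ lies between $\beta_a^2$ and $\beta_b^2$, the monomial $\beta_a\beta_b$ changes by at most $|\beta_a^2-\lambda^2|+|\beta_b^2-\lambda^2|$. Bounded occurrence then gives
$$Q\ge4\lambda^2\epsilon_0n/5-C\Delta .$$
The two bounds imply $Q\ge c\|\beta\|^2$.

Bounded occurrence also gives $\sum_e(u_eu_e^\top+v_ev_e^\top)\preceq C\cdot\mathrm{Id}$, where $u_e,v_e$ are the coefficient vectors of the two factors. Rescaling them by a rational constant completes the proof. ∎

### B.2 Proof of Lemma 4

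Let $\varphi$ be the square root of the standard normal density. Set
$$b=2\sqrt{(1-\alpha/16)t},\qquad\ell=\frac{8\pi}{\sqrt{\alpha t}},\qquad\psi(x)=\sqrt{2/\ell}\,\sin\frac{\pi(x-b)}\ell\,\mathbf 1_{[b,b+\ell]}(x).$$
Note that $b\ell+\ell^2=O(\alpha^{-1/2})=o(\alpha t)$. The function $g_0=\psi/\varphi$ is nonnegative and Lipschitz, and $\|g_0\|_2=1$. Since $g_0'=(\psi'+x\psi/2)/\varphi$ and $\int x\psi\psi'\,dx=-1/2$,
$$\|g_0'\|_2^2\le\frac{\pi^2}{\ell^2}+\frac{(b+\ell)^2}4\le(1-\alpha/32)\,t .$$

If $c_i$ are the orthonormal Hermite coefficients of $g_0$, then $\sum_ii\,c_i^2=\|g_0'\|_2^2$. Hence $\sum_{i\le t}c_i^2\ge\alpha/32$. Let $g$ be the normalized projection of $g_0$ onto degrees at most $t$. With $A_\lambda=\{g_0>\lambda\}$ and $\lambda_1=\sup g_0$, we get
$$\sqrt{\alpha/32}\le\mathbb E_\gamma[gg_0]=\int_0^{\lambda_1}\mathbb E_\gamma[g\mathbf 1_{A_\lambda}]\,d\lambda .$$

Put $\lambda_0=\gamma([b,b+\ell])^{-1/2}\le\lambda_1$. Then $\gamma(A_\lambda)\le\min\{\lambda_0^{-2},\lambda^{-2}\}$, and
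$$\lambda_1^2/\lambda_0^2\le2\varphi(b)^2/\varphi(b+\ell)^2=2e^{b\ell+\ell^2/2}.$$
Consequently,
$$\int_0^{\lambda_1}\sqrt{\gamma(A_\lambda)}\,d\lambda\le1+\log(\lambda_1/\lambda_0)=O(\alpha^{-1/2}).$$
Comparing the two integrals, we find a set $A=A_\lambda$ of measure $\delta>0$ with $\mathbb E_\gamma[g\mathbf 1_A]\ge c\alpha\sqrt\delta$. Since $A\subset[b,\infty)$, we have $\delta\le e^{-b^2/2}=e^{-(2-\alpha/8)t}$.

For the lower bound on $\delta$, recall that Gaussian hypercontractivity [Gross, 1975] gives
$$\|f\|_4^4\le9^t\|f\|_2^4\tag{2}$$
for every polynomial $f$ of degree at most $t$. By Hölder's inequality, $c\alpha\sqrt\delta\le9^{t/4}\delta^{3/4}$. Hence $\delta\ge(c\alpha)^49^{-t}\ge e^{-3t}$. ∎

### B.3 Proof of Proposition 2

We first show that $\sigma$ must fluctuate whenever it is large.

**Lemma 5.** *Under the assumptions of Proposition 2, let $\beta=\mathbb E_\mu\sigma$ and $\mathcal V=\mathbb E_\mu\|\sigma-\beta\|^2$. Then*
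$$\kappa\,\mathcal E(\mu)\le2\sqrt{n\mathcal V}+4\mathcal V .$$

*Proof.* Let $\xi\sim\mu$. Outside the null set $\{f=0\}$, we have $\sigma=(q/2)\nabla f/f$. A subscript $u$ denotes the inner product with $u$, and we write $\mathcal V_u=\mathrm{Var}_\mu(\sigma_u)$. The functions $|f|^q$ and $|f|^{q-2}f$ are continuously differentiable, and they and their gradients grow polynomially. This justifies the Gaussian integrations by parts below.

Since $\nabla p=2p\sigma$, integration by parts gives
$$\mathbb E_\mu\xi_u=2\beta_u,\qquad\mathbb E_\mu\xi_u^2=\|u\|^2+2\mathbb E_\mu[\xi_u\sigma_u].$$
Therefore $\zeta=\xi-\sigma$ satisfies
$$\mathbb E_\mu\zeta_u=\beta_u,\qquad\mathrm{Var}_\mu(\zeta_u)=\|u\|^2+\mathcal V_u .\tag{3}$$

Take $(u,v)=(u_e,v_e)$. Since $\partial_u\partial_vf=0$,
$$0=\mathbb E_\gamma\big[|f|^{q-2}f\,\partial_u\partial_vf\big]=\mathbb E_\gamma\Big[\partial_vf\,\big(\xi_u|f|^{q-2}f-(q-1)|f|^{q-2}\partial_uf\big)\Big].$$
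In terms of $\sigma$ and $\zeta$, this says that $\mathbb E_\mu[\sigma_v(\zeta_u-(1-2/q)\sigma_u)]=0$. Separating means from covariances gives
$$\tfrac2q\,\beta_u\beta_v=-\mathrm{Cov}(\sigma_v,\zeta_u)+\big(1-\tfrac2q\big)\mathrm{Cov}(\sigma_v,\sigma_u).$$
By (3) and $2\le q\le4$,
$$|\beta_u\beta_v|\le2\|u\|\sqrt{\mathcal V_v}+3\sqrt{\mathcal V_u\mathcal V_v}.$$

The matrix bound of Lemma 3 gives $\sum_e\|u_e\|^2\le n$ and $\sum_e(\mathcal V_{u_e}+\mathcal V_{v_e})\le\mathcal V$. Sum over $e$, and apply the Cauchy–Schwarz inequality and part 2 of Lemma 3. This yields $\kappa\|\beta\|^2\le2\sqrt{n\mathcal V}+3\mathcal V$. The claim follows because $\mathcal E(\mu)=\|\beta\|^2+\mathcal V$ and $\kappa\le1$. ∎

*Proof of Proposition 2.* Write $\mathcal E=\mathcal E(\mu)$. Let $(\xi',\xi'')$ have the law $\nu$ with density $p((\xi'+\xi'')/\sqrt2)$ relative to $\gamma\otimes\gamma$. By rotation invariance, $\mathrm{KL}(\nu\|\gamma\otimes\gamma)=\mathrm{KL}(\mu\|\gamma)$.

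Half the gradient of the log-density of $\nu$, taken in either argument, equals
$$\tau=\tfrac1{\sqrt2}\,\sigma\big((\xi'+\xi'')/\sqrt2\big).$$
We have $\mathbb E_\nu\|\tau\|^2=\mathcal E/2$. Put $\bar{\mathcal V}=\mathbb E_\nu\|\tau-\mathbb E[\tau\mid\xi']\|^2$.

Differentiating under the integral shows that half the gradient of the log-density of $\xi'$ is $\mathbb E[\tau\mid\xi']$. By (1), the law of $\xi'$ has divergence at most $2(\mathcal E/2-\bar{\mathcal V})$ from $\gamma$. Again by (1), the conditional law of $\xi''$ has average divergence at most $2\mathbb E_\nu\|\tau\|^2=\mathcal E$. The chain rule gives
$$\mathrm{KL}(\mu\|\gamma)\le2\mathcal E-2\bar{\mathcal V}.\tag{4}$$

The space $W$ is invariant under translations and dilations. So for every fixed $\xi'$, the polynomial $f((\xi'+\cdot)/\sqrt2)$ is a nonzero member of $W$. Lemma 5 therefore applies to the conditional law of $\xi''$. Averaging over $\xi'$ and using Jensen's inequality, we get, for every $\theta\in(0,1]$,
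$$\kappa\mathcal E/2\le2\sqrt{n\bar{\mathcal V}}+4\bar{\mathcal V}\le\theta n+5\bar{\mathcal V}/\theta .$$
Choose $\theta=10\alpha/\kappa\le1$. Then
$$2\bar{\mathcal V}\ge2\alpha\mathcal E-40\alpha^2n/\kappa^2=2\alpha\mathcal E-\alpha t/2 .$$
Substituting this into (4) completes the proof. ∎

### B.4 Proof of Corollary 1

Let $T_s$ be the Ornstein–Uhlenbeck semigroup, which multiplies the Hermite component of degree $i$ by $e^{-is}$. Since $\partial_u\partial_vT_s=e^{-2s}T_s\partial_u\partial_v$, it maps the finite-dimensional space $W_t$ bijectively onto itself. Put
$$q(s)=1+e^{2s/(1-\alpha)},\qquad s_1=\tfrac{1-\alpha}2\log(1+\alpha),$$
so that $q(0)=2$ and $q(s_1)=2+\alpha$. Write $f=T_{s_1}f_0$, where $f_0\in W_t$ and $\|f_0\|_2\le e^{s_1t}$.

For $s\in[0,s_1]$, let $\mu_s$ have density proportional to $|T_sf_0|^{q(s)}$. Differentiating and integrating by parts gives
$$\frac d{ds}\log\|T_sf_0\|_{q(s)}=\frac{q'}{q^2}\,\mathrm{KL}(\mu_s\|\gamma)-\frac{4(q-1)}{q^2}\,\mathcal E(\mu_s).$$
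We have $2(1-\alpha)q'=4(q-1)$. By Proposition 2, the derivative is therefore at most $(\alpha t/2)\,q'/q^2$. Integration gives
$$\log\|f\|_{2+\alpha}\le s_1t+\frac{\alpha t}2\Big(\frac12-\frac1{2+\alpha}\Big).$$
Multiplying by $2+\alpha$ and using $\log(1+\alpha)\le\alpha$, we obtain
$$\log\mathbb E_\gamma|f|^{2+\alpha}\le\frac{\alpha t}2\Big((2+\alpha)(1-\alpha)+\frac\alpha2\Big)\le\frac{\alpha t}2\Big(2-\frac\alpha2\Big).$$
Hence $\mathbb E_\gamma[f^2\mathbf 1\{f^2>H\}]\le H^{-\alpha/2}\,\mathbb E_\gamma|f|^{2+\alpha}\le e^{-\alpha^2t/8}$. ∎

### B.5 Proof of Proposition 3

**The satisfiable case.** Take $g$, $A$ and $\delta$ from Lemma 4, and put $\eta=\mathbb E_\gamma[g\mathbf 1_A]$. Both $\delta$ and $\eta$ are at least $e^{-3t}$. Since $g(\langle\beta^*,\cdot\rangle)\in W_t$, each block $b$ has a unit vector $\theta_b$ such that a vector $Z$ of scale $j$ satisfies
$$\langle\theta_b,Z\rangle=\sum_{i=1}^{4^j}\varepsilon_{bi}\,g(\langle\beta^*,\xi_{bi}\rangle).$$

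Call $(b,i)$ a *hit* if $\varepsilon_{bi}=1$ and $\langle\beta^*,\xi_{bi}\rangle\in A$. A hit has probability $\delta/2$. Let $E_b$ be the event that the vector has exactly one hit and that this hit lies in block $b$. These events are disjoint. Since $k4^j\delta\le e^{\alpha^2t/30-\alpha t/24}\le1/2$,
$$4^j\delta/4\le\mathbb P(E_b)\le4^j\delta/2 .$$

A summand has conditional mean $\eta/\delta$ if it is a hit. Its overall mean is zero, so its conditional mean is at least $-\eta$ if it is not a hit. Hence
$$\mathbb E[\langle\theta_b,Z\rangle\mid E_b]\ge\eta/\delta-4^j\eta\ge\eta/(2\delta).$$
Writing $\mathbb E_j$ for the expectation at scale $j$, we conclude that
$$\sum_j4^{-j}\,\mathbb E_j\mathbf 1_{E_b}\le L\delta/2,\qquad\sum_j4^{-j}\,\mathbb E_j[\langle\theta_b,Z\rangle\mathbf 1_{E_b}]\ge L\eta/8 .$$

The sample version of each sum has variance at most $\sum_j4^{-j}/M\le1/M$. By Chebyshev's inequality, all $2(k-1)$ sample sums are within $e^{-3t}$ of their means, except with probability $2ke^{6t}/M=o(1)$.

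Let $S_b$ consist of the drawn vectors for which $E_b$ occurred, without their negatives. Then $\omega(S_b)\le L\delta/2$ and $\sum_{x\in S_b}\omega_x\langle\theta_b,Z_x\rangle\ge L\eta/32$. So $S_b$ contributes at least $L\eta^2/(512\delta)\ge c\alpha^2L$.

**The unsatisfiable case.** Put $\Lambda=2\sqrt{\log(8kL)}$ and $\Psi(u)=(|u|-\Lambda)_+^2$.

*Step 1: one direction.* Fix a scale $j$ and a unit vector $\theta$. Then
$$R=2^{-j}\langle\theta,Z\rangle=2^{-j}\sum_{b,i}\varepsilon_{bi}f_b(\xi_{bi}),$$
where $f_b\in W_t$ and $\sum_b\|f_b\|_2^2\le1$. Write $R=R'+R''$, where $R'$ keeps the summands with $f_b(\xi_{bi})^2\le H\|f_b\|_2^2$. The signs are independent, so Corollary 1 gives $\mathbb ER''^2\le e^{-\alpha^2t/8}$.

The summands of $R'$ are independent and symmetric. They have total variance at most 1, and each is bounded by $2^{-j}\sqrt H\le e^{-\alpha t/40}$. Take $\lambda=\Lambda/2$, which lies in $[1,e^{\alpha t/40}]$. The bound $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{\pm\lambda R'}\le e^{\lambda^2}$. Since $\Psi(u)\le e^{\lambda(|u|-\Lambda)}$,
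$$\mathbb E\Psi(R')\le2e^{-\Lambda^2/4}=\frac1{4kL}.$$
Using $k\le e^{\alpha^2t/30}$, we obtain
$$\mathbb E\Psi(R)\le2\mathbb E\Psi(R')+2\mathbb ER''^2\le\frac1{kL}.$$

*Step 2: all directions.* Let $\bar Z_1,\dots,\bar Z_M$ be the drawn vectors of scale $j$, divided by $2^j$. By (2), every coordinate of $\bar Z_1$ has fourth moment at most $9^t$. Hence $\mathbb E\|\bar Z_1\|^4\le D^29^t$. On the interval $[-\|\bar Z_i\|,\|\bar Z_i\|]$, the function $\Psi$ is $2\|\bar Z_i\|$-Lipschitz. Symmetrization and contraction [Ledoux and Talagrand, 1991], with fresh signs $\varepsilon_i$, give
$$\mathbb E\sup_{\|\theta\|\le1}\Big(\frac1M\sum_i\Psi(\langle\theta,\bar Z_i\rangle)-\mathbb E\Psi(\langle\theta,\bar Z_1\rangle)\Big)\le\frac4M\,\mathbb E\Big\|\sum_i\varepsilon_i\|\bar Z_i\|\bar Z_i\Big\|\le\frac{4D3^t}{\sqrt M}.$$
The supremum is nonnegative, as $\theta=0$ shows. By Markov's inequality, it is at most $1/(kL)$ at every scale, except with probability $4kL^23^te^{-5t}=o(1)$.

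Let $j(x)$ be the scale of the output vector $Z_x$. Summing over the $L$ scales, we obtain
$$\sum_x\omega_x\big(|\langle\theta,Z_x\rangle|-\Lambda2^{j(x)}\big)_+^2\le2/k\qquad\text{for all unit vectors }\theta.\tag{5}$$

*Step 3: all partitions.* Consider a group $S$ of weight $s$, of which $s_j\le4^{-j}$ lies at scale $j$. Let $\theta$ be the direction of $\sum_{x\in S}\omega_xZ_x$. Bound $\langle\theta,Z_x\rangle$ by $\Lambda2^{j(x)}$ plus the excess in (5), and apply the Cauchy–Schwarz inequality to the excess. This gives
$$\frac{\|\sum_{x\in S}\omega_xZ_x\|^2}s\le2\Lambda^2\chi(S)+\frac4k,\qquad\text{where }\ \chi(S)=\frac{(\sum_js_j2^j)^2}s .$$

We bound $\chi$ in two ways. First, summing two geometric series gives
$$\sum_js_j2^j\le\sum_j\min\{s2^j,2^{-j}\}\le4\sqrt s,$$
so $\chi(S)\le16$. Second, the Cauchy–Schwarz inequality gives $\chi(S)\le\sum_js_j4^j$, and these bounds add up to $L$ over a partition. Therefore
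$$G(\mathcal C)\le2\Lambda^2\min\{16k,L\}+4,$$
which proves the claim. ∎

### B.6 Completing the Proof

**Parameters.** Let $U=\lceil MDe^{2t}\rceil$. For every $k\le e^t$, we have $D\le2k(n+1)^t$, so $D$, $M$ and $U$ are all $e^{O(t\log n)}$. Set $N=2^{\lceil C_1t\log n\rceil}$, where the constant $C_1$ is large enough that $N>4MLD^2Ue^{2t}$ for all such $k$. Then
$$\log N=o(m),\qquad\log\log N=\Theta(\log n),\qquad1/\alpha=(\log\log N)^{O(1)}.$$
Both $L$ and $\alpha^2t$ are at least $\log N/(\log\log N)^{O(1)}$. If the constant in the theorem is large enough, then $k=k(N)\le e^{\alpha^2t/30}$, and Proposition 3 applies.

**Finite precision.** An orthogonal basis of $W_t$ can be found by rational linear algebra. We run Algorithm 3 with enough bits of precision to replace each coordinate by a multiple of $1/D$, with error at most $1/D$. We keep the pairs $\pm Z$ exactly opposite. This takes time polynomial in $N$ and succeeds with probability $1-o(1)$.

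For a fixed partition, $\sqrt G$ is a seminorm of the family $(Z_x)$, bounded by $(\sum_x\omega_x\|Z_x\|^2)^{1/2}$. The same holds for a sum over only some of the groups. The total weight is at most 1, so rounding changes these seminorms by at most 1. Since $\alpha^2L\to\infty$, the totals in Proposition 3 change only by constant factors.

The squared norms of the drawn vectors have expected sum at most $LMDe^{2t}$. By Markov's inequality, all rounded coordinates lie in $[-U,U]$ with probability $1-o(1)$. If they do not, the reduction stops.

**The examples.** Each output vector $Z_x$ becomes a value $x$ of the feature. The labels are the pairs $(d,\pm)$ with $1\le d\le D$. With $j^*=\max\mathcal J$, we include
$$4^{j^*-j(x)}\,D\,(U\pm Z_{x,d})$$
examples with feature $x$ and label $(d,\pm)$. These counts are nonnegative integers. The number of examples with feature $x$ is proportional to $\omega_x$. Their total is a multiple of $2D$ and is less than $N$.

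Since $2D$ divides $N$, we can reach exactly $N$ examples by adding one more feature value, on which all labels are equally frequent. This value acts as a zero vector of positive weight. Adding it to a group cannot increase $G$, and in the satisfiable case we place it in the $k$th group. Hence both bounds on the maximum of $G$ remain valid. Let $\Omega$ be the new total weight.

The label is uniformly distributed, because the vectors come in opposite pairs. A group with weighted mean $\bar z$ gives the label $(d,\pm)$ probability $(1\pm\bar z_d/U)/(2D)$. For $|u|\le1$,
$$\frac{(1+u)\log(1+u)+(1-u)\log(1-u)}2=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}\in\Big[\frac{u^2}2,\,u^2\Big].$$
Every partition therefore satisfies
$$\frac{G(\mathcal C)}{2\Omega DU^2}\le I(\mathcal C)\le\frac{G(\mathcal C)}{\Omega DU^2}.\tag{6}$$
Its Gini gain is exactly $G(\mathcal C)/(2\Omega D^2U^2)$, as claimed in Remark 1.

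**The gap.** The maximum of $G$ is at least $c\alpha^2kL$ for a satisfiable formula. It is at most $C\min\{k,L\}\log(kL)$ for an unsatisfiable one. The quotient of these bounds is at least
$$c\alpha^2\,\frac{\max\{k,L\}}{\log\max\{k,L\}}\ \ge\ \frac{\log N+k/\log k}{(\log\log N)^{C_2}}$$
for an absolute constant $C_2$.

Take the constant in the theorem to be at least $C_2+1$, and suppose that an algorithm with the stated ratio exists. Run it twice on the examples, and accept the formula if either output has $G$ above the bound for the unsatisfiable case. By (6), the answer is correct with probability at least $8/9-o(1)$. The total running time is $N^{O(1)}=2^{o(m)}$, which contradicts the randomized ETH. ∎
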